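\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Om}[1]{\widehat{\Omega}_{\mathrm{#1}}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{A Short Proof of the Fixed-$b$ Limit for Panel Models\\ with Two-Way Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the fixed-$b$ limit that Chen and
Vogelsang (2024) found for the two-way cluster robust variance estimator of
Chiang, Hansen and Sasaki (2024). First, we note that the three components of
the estimator are positive semi-definite quadratic forms, so that negligible
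parts of the scores can be removed by the triangle inequality. One covariance
bound then leaves only the individual effects in two of the components and only
the time effects in the third. The limit follows from classical central limit
theorems. No sequential limits or uniform integrability arguments are needed.
The same proof covers the mean model, the regression model and both
bias-corrected estimators, under slightly weaker assumptions than the original
ones.

\medskip
\noindent\textit{Keywords:} panel data, two-way clustering, fixed-$b$, Bartlett
kernel. \quad \textit{JEL Classification:} C23.
\end{abstract}

\section{Introduction}

Standard errors in a linear panel model have to allow for dependence among
observations that share an individual or a time period. A common way to
describe both kinds of dependence is the component structure
$y_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it})$; see \citet{Menzel} and
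\citet{CHS}. Dependence coming from the individual component, $\alpha_i$, is
handled by the cluster estimator of \citet{LZ} and \citet{Arellano}. Dependence
coming from the time component, $\gamma_t$, is handled by the estimator of
\citet{DK}, which applies the heteroskedasticity and autocorrelation consistent
(HAC) formula of \citet{NW} to cross-section averages. The two-way estimator of
\citet{CGM} allows for both components when $\gamma_t$ is serially independent.

For serially correlated time effects, \citet{Thompson} added lagged
autocovariances to the two-way estimator. \citet{CHS} gave those terms Bartlett
weights (the CHS estimator, hereafter) and proved consistency when the
bandwidth, $M$, is small relative to the number of periods, $T$. \citet{CV}
instead held $b=M/T$ fixed, following \citet{KV}. Their main theorem shows that
the scaled CHS estimator then has a random limit whose mean is the true
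asymptotic variance times $h(b)=1-b+b^2/3$. Their bias corrections and critical
values rest on this result. Later work includes the subsampling methods of
\citet{Miao} and the bootstrap of \citet{HL}, which use blocks or bandwidths
that are small relative to $T$. We know of no other proof of the fixed-$b$
theorem.

The proof in \citet{CV} expands the estimator in partial sums of the estimated
scores. For each term built from individual partial sums, it takes a limit as
$T\to\infty$ and then as the number of individuals, $N$, grows. It converts
these sequential limits into joint limits by the method of \citet{PM}, which
requires a proof of uniform integrability. This is done once for the sample
mean and again for least squares.

Our proof leaves the quadratic forms unexpanded. Each one defines a seminorm,
and the expected square of that seminorm is a weighted sum of autocovariances.
A single covariance bound therefore shows which parts of the scores can be
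dropped, and it holds for all $N$ and $T$ at once. Within an individual, what
remains is constant over time, so the kernel matters only through its average
weight. In the cross-section average, what remains is the demeaned time effect,
which is an ordinary time series. The estimation error of the coefficients
factors out of each seminorm, so its moments are never needed.

Several ingredients come from earlier work. The limit theorems and the
three-component formula for the estimator are due to \citet{CV}. The projection
decomposition of the scores is that of \citet{CHS}, and our Lemma~1 is a
kernel-weighted version of the variance bounds in their Theorem~1. Writing
Bartlett weights as overlaps of blocks is classical (see \citealp{Kunsch}), and
the last step of our proof is the time series argument of \citet{KV} in that
form. \citet{Yap} also writes the CHS estimator in terms of positive
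semi-definite weight matrices, in order to study heterogeneous means. Our
contribution is the direct reduction in Lemma~2. We take no panel data result
as given. Apart from textbook probability, the proof uses only Davydov's
inequality and the functional central limit theorem for one mixing sequence.

Section~2 sets out the algebra of the estimator. Section~3 states the fixed-$b$
limits for the mean and regression models, and Section~4 treats the bias
corrections and test statistics. Section~5 concludes. All proofs are in the
Appendix.

\section{The Variance Estimator as a Quadratic Form}

Let $\widehat\beta$ be the pooled ordinary least squares (POLS) estimator in
the model
\begin{equation}
y_{it}=x_{it}'\beta+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \label{reg}
\end{equation}
where $x_{it}$ is $k\times1$. Write
$\widehat Q:=(NT)^{-1}\sum_{i,t}x_{it}x_{it}'$ and
$\hat v_{it}:=x_{it}(y_{it}-x_{it}'\widehat\beta)$.

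For any array $w_{it}$, let $w_i:=(w_{i1},\dots,w_{iT})$ be the time series of
individual $i$, and let $w_\bullet:=N^{-1}\sum_i w_i$ be the series of
cross-section averages. A bar denotes the average over all indices. For a
series $w=(w_1,\dots,w_T)$, the demeaned series is
$\widetilde w_t:=w_t-\bar w$. The Euclidean norm of a vector or matrix is
$\|\cdot\|$.

Call a nonrandom $T\times T$ matrix $L$ a \emph{weight matrix} if it is
symmetric and positive semi-definite with $|L_{ts}|\le1$. For a series of
vectors $w$, define
\[
\Gamma_L(w):=\frac1{T^2}\sum_{t=1}^T\sum_{s=1}^T L_{ts}\,w_tw_s',
\qquad |w|_L:=\bigl(\operatorname{tr}\Gamma_L(w)\bigr)^{1/2}.
\]
A series of matrices is vectorized before $|\cdot|_L$ is applied. We use two
weight matrices. One is the matrix of ones, $J$. The other is the Bartlett
matrix with integer bandwidth $M\ge1$,
\begin{equation}
K_{ts}:=\max\Bigl\{1-\frac{|t-s|}{M},\,0\Bigr\}
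=\frac1M\sum_{j\in\mathbb Z}\mathbf 1\{j<t\le j+M\}\,\mathbf 1\{j<s\le j+M\}.
\label{blocks}
\end{equation}
The second expression counts the blocks of length $M$ that contain both $t$ and
$s$, and it shows that $K$ is positive semi-definite.

In the form given by \citet{CV}, the CHS estimator is
\begin{equation}
\widehat V_{\mathrm{CHS}}:=\widehat Q^{-1}\Om{CHS}\widehat Q^{-1},\qquad
\Om{CHS}:=\Om{A}+\Om{DK}-\Om{NW}. \label{chs}
\end{equation}
Its Arellano, Driscoll--Kraay and ``average of HACs'' components are, in our
notation,
\begin{equation}
\Om{A}:=\frac1{N^2}\sum_{i=1}^N\Gamma_J(\hat v_i),\qquad
\Om{DK}:=\Gamma_K(\hat v_\bullet),\qquad
\Om{NW}:=\frac1{N^2}\sum_{i=1}^N\Gamma_K(\hat v_i). \label{parts}
\end{equation}

For any weight matrix we have $\Gamma_L(w)=XX'$ and $|w|_L=\|X\|$, where
$X=T^{-1}[w_1\cdots w_T]L^{1/2}$ is linear in $w$. Hence $|\cdot|_L$ is a
seminorm. Expanding $XX'$ around the corresponding matrix for a second series
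$z$ gives
\begin{equation}
\|\Gamma_L(w)-\Gamma_L(z)\|\le|w-z|_L^2+2\,|z|_L\,|w-z|_L. \label{perturb}
\end{equation}
Moreover, for a series of matrices $H$ and a vector $d$,
\begin{equation}
|w|_J=\|\bar w\|,\quad
|w|_L\le\frac1T\sum_{t=1}^T\|w_t\|,\quad
|\widetilde w|_L\le|w|_L+|w|_J,\quad
|Hd|_L\le|H|_L\|d\|. \label{rules}
\end{equation}
The first relation is immediate, and the second uses $|L_{ts}|\le1$. The third
follows from these two and the triangle inequality. For the fourth, write $Hd$
as a linear combination of the columns of $H$ and apply the triangle and
Cauchy--Schwarz inequalities.

\section{Fixed-$b$ Asymptotic Results}

\subsection{The Multivariate Mean Case}

The first assumption describes the latent components and the asymptotic
nesting. It is used for both models.

\begin{assumption}
(i) The three families $\{\alpha_i\}$, $\{\gamma_t\}$ and
$\{\varepsilon_{it}\}$ are independent of one another. The $\alpha_i$ are
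i.i.d., and so are the $\varepsilon_{it}$. (ii) The sequence $\gamma_t$ is
strictly stationary, and its strong mixing coefficients satisfy
$\sum_{\ell\ge1}\alpha_\gamma(\ell)^{1/2}<\infty$. (iii) $N,T\to\infty$
jointly with $N/T\to c\in[0,\infty)$, and $M=[bT]$ for a fixed $b\in(0,1]$.
\end{assumption}

In the mean model, $y_{it}$ is a $k\times1$ vector and $\widehat\theta:=\bar y$.
The scores are $v_{it}:=y_{it}-\theta$, and (\ref{parts}) is computed from
$\hat v_{it}:=y_{it}-\widehat\theta$.

\begin{assumption}
$y_{it}=\theta+f(\alpha_i,\gamma_t,\varepsilon_{it})$ for a Borel function $f$,
with $\E(y_{it})=\theta$ and $\E\|y_{it}\|^4<\infty$.
\end{assumption}

As in \citet{CHS}, split the score into
\begin{equation}
v_{it}=a_i+g_t+e_{it},\qquad a_i:=\E(v_{it}\mid\alpha_i),\quad
g_t:=\E(v_{it}\mid\gamma_t), \label{split}
\end{equation}
and choose $k\times k$ matrices with $\Lambda_a\Lambda_a'=\E(a_ia_i')$ and
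$\Lambda_g\Lambda_g'=\sum_{\ell\in\mathbb Z}\E(g_tg_{t+\ell}')$. Let
$z_k\sim N(0,I_k)$, let $W_k$ be a standard $k$-dimensional Wiener process
independent of $z_k$, and let $\widetilde W_k(r):=W_k(r)-rW_k(1)$. For a
function $U:[0,1]\to\mathbb R^k$, put
\begin{equation}
P(b,U):=\frac2b\int_0^1U(r)U(r)'\,dr
-\frac1b\int_0^{1-b}\bigl[U(r)U(r+b)'+U(r+b)U(r)'\bigr]\,dr. \label{P}
\end{equation}
With $h(b):=1-b+b^2/3$, the limits are expressed through
\[
B_k(c):=\Lambda_az_k+\sqrt c\,\Lambda_gW_k(1),\qquad
V_k(b,c):=h(b)\Lambda_a\Lambda_a'+c\,\Lambda_gP(b,\widetilde W_k)\Lambda_g'.
\]

\begin{theorem}
Under Assumptions 1 and 2,
\[
\bigl(\sqrt N(\widehat\theta-\theta),\ N\Om{CHS}\bigr)
\Rightarrow\bigl(B_k(c),\ V_k(b,c)\bigr).
\]
\end{theorem}

The proof, given in the Appendix, rests on the approximation
\begin{equation}
N\Om{CHS}=(1-\bar K)\,\Lambda_a\Lambda_a'
+\frac NT\cdot T\,\Gamma_K(\widetilde g)+o_p(1), \label{approx}
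\end{equation}
where $\bar K=T^{-2}\sum_{t,s}K_{ts}\to1-h(b)$ is the average Bartlett weight
and $T\,\Gamma_K(\widetilde g)$ is the Newey--West estimator computed from
$g_1,\dots,g_T$. This also shows why $h(b)$ governs the bias of both terms. If
$g_t$ is white noise, then
$\E(\widetilde g_t\widetilde g_s')=(\mathbf 1\{t=s\}-1/T)\Lambda_g\Lambda_g'$,
so the mean of $T\,\Gamma_K(\widetilde g)$ is exactly
$(1-\bar K)\Lambda_g\Lambda_g'$.

\subsection{The Linear Panel Regression Case}

In model (\ref{reg}) the score is $v_{it}:=x_{it}u_{it}$. We define
(\ref{split}), $\Lambda_a$, $\Lambda_g$, $B_k(c)$ and $V_k(b,c)$ from this
score.

\begin{assumption}
$(y_{it},x_{it}',u_{it})'=f(\alpha_i,\gamma_t,\varepsilon_{it})$ for a Borel
function $f$. In addition, $\E(x_{it}u_{it})=0$, the matrix
$Q:=\E(x_{it}x_{it}')$ is positive definite, and
$\E\|x_{it}\|^8+\E|u_{it}|^8<\infty$.
\end{assumption}

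The proof shows that $\widehat Q$ is invertible with probability tending to
one. On the complementary event the estimators may be defined arbitrarily.

\begin{theorem}
Under Assumptions 1 and 3,
\[
\bigl(\sqrt N(\widehat\beta-\beta),\ N\widehat V_{\mathrm{CHS}}\bigr)
\Rightarrow\bigl(Q^{-1}B_k(c),\ Q^{-1}V_k(b,c)Q^{-1}\bigr).
\]
\end{theorem}

Theorems 1 and 2 contain the theorems with the same numbers in \citet{CV}.
For some $\kappa>1$ and $\delta>0$, that paper assumes moments of order
$4(\kappa+\delta)$ and $8(\kappa+\delta)$ where we assume orders $4$ and $8$.
It also assumes $\alpha_\gamma(\ell)=O(\ell^{-\lambda})$ with
$\lambda>2\kappa/(\kappa-1)$. This forces $\lambda>2$ and so implies
Assumption~1(ii). Its requirement that $\Lambda_a$ or $\Lambda_g$ be
nonsingular is needed only for test statistics.

\section{Inference}

\citet{CV} propose two bias-corrected estimators,
\[
\Om{BCCHS}:=h(b)^{-1}\Om{CHS},\qquad \Om{DKA}:=\Om{A}+h(b)^{-1}\Om{DK},
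\]
where using $M/T$ in place of $b$ makes no difference asymptotically. To test
$\mathrm H_0:R\beta=r_0$, with $R$ of full row rank, a variance estimator
$\widehat\Omega$ is used in the Wald statistic
\[
\mathcal W(\widehat\Omega):=(R\widehat\beta-r_0)'
\bigl(R\widehat Q^{-1}\widehat\Omega\widehat Q^{-1}R'\bigr)^{-1}
(R\widehat\beta-r_0).
\]
Because our proof finds the limit of each component in (\ref{parts}), it also
yields Theorem~3 of \citet{CV} and their limits for these statistics.

\begin{theorem}
Under Assumptions 1 and 3, both $N\Om{BCCHS}$ and $N\Om{DKA}$ converge weakly to
$h(b)^{-1}V_k(b,c)$, jointly with the convergence in Theorem 2. Suppose also
that $\Lambda_a\Lambda_a'$ or $c\Lambda_g\Lambda_g'$ is positive definite.
Then, under $\mathrm H_0$,
\[
\mathcal W(\Om{CHS})\Rightarrow\mathcal W^\infty:=
\bigl(RQ^{-1}B_k(c)\bigr)'\bigl(RQ^{-1}V_k(b,c)Q^{-1}R'\bigr)^{-1}
\bigl(RQ^{-1}B_k(c)\bigr),
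\]
and both $\mathcal W(\Om{BCCHS})$ and $\mathcal W(\Om{DKA})$ converge weakly to
$h(b)\mathcal W^\infty$.
\end{theorem}

\section{Conclusion}

\subsection{Summary}

Up to a negligible error, the scaled CHS estimator is a known multiple of the
variance of the individual effects plus $N/T$ times the Newey--West estimator
for the time effects. This follows from the triangle inequality and one
covariance bound. The fixed-$b$ theorem of \citet{CV} is then a statement about
a single time series.

\subsection{Further Discussion}

The argument avoids two steps in the proof of Theorem~2 of \citet{CV} (arXiv
version) that do not follow from its assumptions. The first is the claim that
$T^{-1}\sum_{t\le rT}x_{it}x_{it}'\pto rQ$ for a fixed individual. The limit is
$r\E(x_{it}x_{it}'\mid\alpha_i)$, which is random in general. The second is a
bound on moments of $\widehat Q^{-1}$. With a binary regressor, $\widehat Q$
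can be singular with positive probability at every sample size. Our proof shows
that neither point affects the validity of the theorem.

Lemma~2 holds for any sequence of weight matrices. Hence (\ref{approx}) also
holds for other positive semi-definite kernels and for any nonrandom
bandwidths. We do not treat data-dependent bandwidths. Nor do we treat the
separate result of \citet{CV} for i.i.d.\ data, where $\Lambda_a=\Lambda_g=0$
and a different scaling is needed to obtain a nonzero limit.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use two classical results.

\medskip
\noindent\textit{Davydov's inequality} (\citealp{Davydov};
\citealp[Corollary A.2]{HH}). If $X$ and $Y$ are real functions of $\gamma_t$
and $\gamma_s$, respectively, with $t\ne s$, then
$|\mathrm{Cov}(X,Y)|\le8\,\alpha_\gamma(|t-s|)^{1/2}(\E X^4\,\E Y^4)^{1/4}$.

\medskip
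\noindent\textit{Functional central limit theorem} (\citealp{Herrndorf}; for
vectors, \citealp[Section 2]{PD}). Let $g_t$ be a strictly stationary sequence
in $\mathbb R^k$ with mean zero and finite fourth moments, whose strong mixing
coefficients have summable square roots. Then the series
$\Lambda_g\Lambda_g'=\sum_\ell\E(g_tg_{t+\ell}')$ converges and, in the
Skorokhod space on $[0,1]$,\footnote{The theorem is usually stated for
nonsingular $\Lambda_g$, and the general case follows from that one. Apply it
to $g_t+\tau\eta_t$, where $\tau>0$ and the $\eta_t$ are i.i.d.\ $N(0,I_k)$ and
independent of $\{g_t\}$. Adding this noise does not increase the mixing
coefficients, and the long-run variance becomes
$\Lambda_g\Lambda_g'+\tau^2I_k$. By Doob's inequality, the supremum norm of the
change in $G_T$ has second moment at most $4k\tau^2$ for every $T$. Now let
$\tau\to0$ \citep[Theorem 3.2]{Billingsley}.}
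\begin{equation}
G_T(r):=\frac1{\sqrt T}\sum_{t=1}^{[rT]}g_t\Rightarrow\Lambda_gW_k(r).
\label{fclt}
\end{equation}

The two models are treated together. In the regression model, set
$H_{it}:=x_{it}x_{it}'$ and $d:=\widehat\beta-\beta$. In the mean model, set
$H_{it}=Q=\widehat Q:=I_k$ and $d:=\widehat\theta-\theta$. In both cases
$v_{it}$ and $H_{it}$ are functions of $(\alpha_i,\gamma_t,\varepsilon_{it})$
with finite fourth moments, $\E(v_{it})=0$, $\E(H_{it})=Q$ and
$\widehat Q=\bar H$. Whenever $\widehat Q$ is invertible,
\begin{equation}
d=\widehat Q^{-1}\bar v,\qquad \hat v_{it}=a_i+g_t+e_{it}-H_{it}d,\qquad
\sum_{i,t}\hat v_{it}=0. \label{common}
\end{equation}

\begin{lemma}
Let Assumption 1(i)--(ii) hold. Let
$w_{it}=\phi(\alpha_i,\gamma_t,\varepsilon_{it})$ satisfy
$\E\|w_{it}\|^4<\infty$ and $\E(w_{it}\mid\alpha_i)=0$. There is a constant $C$
such that, for all $N$, $T$ and all weight matrices $L$,
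\[
\E|w_\bullet|_L^2\le\E|w_i|_L^2\le C/T.
\]
If also $\E(w_{it}\mid\gamma_t)=0$, then $\E|w_\bullet|_L^2\le C/(NT)$.
\end{lemma}

\begin{proof}
Since $|\cdot|_L^2$ is a sum over coordinates, we may take $w_{it}$ to be
scalar. Let $m(\alpha_i,\gamma_t):=\E(w_{it}\mid\alpha_i,\gamma_t)$. For
$t\ne s$, integrating out $\varepsilon_{it}$ and $\varepsilon_{is}$ gives
$\E(w_{it}w_{is})=\E[m(\alpha_i,\gamma_t)m(\alpha_i,\gamma_s)]$. Conditional on
$\alpha_i$, the two factors are mean zero functions of $\gamma_t$ and
$\gamma_s$, and the law of $\{\gamma_t\}$ is unchanged. Davydov's inequality,
applied conditionally, and Jensen's inequality give
\[
|\E(w_{it}w_{is})|
\le8\,\alpha_\gamma(|t-s|)^{1/2}\,
\E\Bigl[\E\bigl(m(\alpha_i,\gamma_t)^4\mid\alpha_i\bigr)^{1/2}\Bigr]
\le8\,\alpha_\gamma(|t-s|)^{1/2}(\E w_{it}^4)^{1/2}.
\]
Hence $\E|w_i|_L^2\le T^{-2}\sum_{t,s}|\E(w_{it}w_{is})|\le C/T$. The $w_i$ are
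identically distributed, so $\E|w_\bullet|_L^2\le\E|w_i|_L^2$ by convexity. If
$\E(w_{it}\mid\gamma_t)=0$, then $w_1,\dots,w_N$ are independent with mean zero
conditional on the sequence $\{\gamma_t\}$. The cross terms between individuals
then vanish, and $\E|w_\bullet|_L^2=N^{-1}\E|w_i|_L^2$.
\end{proof}

\begin{lemma}
Let Assumption 1 hold together with Assumption 2 or 3. For any sequence of
weight matrices $L$:
\begin{enumerate}
\item[(a)] $\widehat Q\pto Q$ and
$\sqrt N\,d=Q^{-1}\sqrt N(\bar a+\bar g)+o_p(1)=O_p(1)$;
\item[(b)] $N^{-1}\sum_i\Gamma_L(\hat v_i)=\bar L\,\Lambda_a\Lambda_a'+o_p(1)$,
where $\bar L=T^{-2}\sum_{t,s}L_{ts}$;
\item[(c)] $N\,\Gamma_L(\hat v_\bullet)=N\,\Gamma_L(\widetilde g)+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_i:=\E(H_{it}\mid\alpha_i)$, which does not depend on $t$, and let
$D_{it}:=H_{it}-Q_i$. Each of $g_t$, $e_{it}$ and $D_{it}$ has mean zero given
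$\alpha_i$, and $e_{it}$ also has mean zero given $\gamma_t$. By Lemma~1,
\begin{equation}
|g|_L,\qquad \sqrt N\,|e_\bullet|_L,\qquad |D_\bullet|_L
\qquad\text{are all } O_p(T^{-1/2}). \label{small}
\end{equation}
This includes the case $L=J$. By (\ref{rules}), the same bounds therefore hold
for the time averages of the three series and for their demeaned versions.

(a) We have $\widehat Q=N^{-1}\sum_iQ_i+\bar D\pto Q$ by the law of large
numbers and (\ref{small}). So (\ref{common}) holds with probability tending to
one. In $\sqrt N\bar v=\sqrt N\bar a+\sqrt N\bar g+\sqrt N\bar e$, the first
term has mean zero and variance $\Lambda_a\Lambda_a'$. By (\ref{small}), the
second is $O_p(\sqrt{N/T})=O_p(1)$ and the third is $o_p(1)$. This proves (a).

(b) Regard $a_i$ as a constant series, so that
$\Gamma_L(a_i)=\bar L\,a_ia_i'$ and $|a_i|_L\le\|a_i\|$. By (\ref{common}) and
(\ref{rules}),
\[
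\rho^2:=\frac1N\sum_i|\hat v_i-a_i|_L^2
\le\frac2N\sum_i|g+e_i|_L^2+\|d\|^2\cdot\frac2N\sum_i|H_i|_L^2.
\]
Here $\E|g+e_i|_L^2=O(1/T)$ by Lemma~1, $\E|H_i|_L^2\le\E\|H_{it}\|^2$ by
(\ref{rules}), and $d=o_p(1)$ by (a). Markov's inequality gives $\rho=o_p(1)$.
By (\ref{perturb}) and the Cauchy--Schwarz inequality,
\[
\Bigl\|\frac1N\sum_i\Gamma_L(\hat v_i)-\bar L\cdot\frac1N\sum_ia_ia_i'\Bigr\|
\le\rho^2+2\rho\Bigl(\frac1N\sum_i\|a_i\|^2\Bigr)^{1/2}=o_p(1).
\]
The law of large numbers for $a_ia_i'$ now gives (b).

(c) Averaging (\ref{common}) over $i$ gives
\[
\hat v_{\bullet t}=\Bigl(\bar a-\frac1N\sum_iQ_id\Bigr)
+g_t+e_{\bullet t}-D_{\bullet t}d.
\]
The left side has time average zero, and the term in parentheses does not
depend on $t$. Demeaning both sides gives
$\hat v_\bullet=\widetilde g+\widetilde e_\bullet-\widetilde D_\bullet d$. By
(\ref{small}) and (a),
\[
\sqrt N\,|\hat v_\bullet-\widetilde g|_L
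\le\sqrt N\,|\widetilde e_\bullet|_L+|\widetilde D_\bullet|_L\,\|\sqrt N d\|
=o_p(1),\qquad \sqrt N\,|\widetilde g|_L=O_p(1).
\]
Part (c) follows from (\ref{perturb}).
\end{proof}

\noindent\textbf{\textit{Proof of Theorems 1 and 2}}: We have $\bar J=1$ and,
as a Riemann sum,
\[
\bar K=\frac1T\sum_{|\ell|<M}\Bigl(1-\frac{|\ell|}T\Bigr)
\Bigl(1-\frac{|\ell|}M\Bigr)
\rightarrow2\int_0^b(1-r)\Bigl(1-\frac rb\Bigr)dr=b-\frac{b^2}3=1-h(b).
\]
Lemma 2(b), with $L=J$ and with $L=K$, gives
\begin{equation}
N\Om{A}\pto\Lambda_a\Lambda_a',\qquad
N\Om{NW}\pto\bigl(1-h(b)\bigr)\Lambda_a\Lambda_a'. \label{rows}
\end{equation}

It remains to treat $d$ and $\Om{DK}$. If $U$ is extended by zero outside
$[0,1]$, then
\begin{equation}
P(b,U)=\frac1b\int_{\mathbb R}
\bigl[U(r+b)-U(r)\bigr]\bigl[U(r+b)-U(r)\bigr]'\,dr, \label{Psquare}
\end{equation}
as one sees by multiplying out. Let
$\widetilde G_T(r):=G_T(r)-([rT]/T)\,G_T(1)$ be the scaled partial sum process
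of $\widetilde g$. It vanishes at $0$ and $1$, and we extend it by zero. For
$j\in\mathbb Z$ and $j/T\le r<(j+1)/T$, the sum of $\widetilde g_t$ over the
sample dates in $(j,j+M]$ equals
$\sqrt T\,[\widetilde G_T(r+M/T)-\widetilde G_T(r)]$. So (\ref{blocks}) and
(\ref{Psquare}) give the exact identity
$T\,\Gamma_K(\widetilde g)=P(M/T,\widetilde G_T)$. Parts (a) and (c) of Lemma~2
now read
\[
\sqrt N\,d=Q^{-1}\Bigl(\sqrt N\bar a+\sqrt{N/T}\,G_T(1)\Bigr)+o_p(1),\qquad
N\Om{DK}=\frac NT\,P\bigl(M/T,\widetilde G_T\bigr)+o_p(1).
\]

Since $\bar a$ and $G_T$ are independent, the Lindeberg--L\'evy theorem and
(\ref{fclt}) give
$(\sqrt N\bar a,G_T)\Rightarrow(\Lambda_az_k,\Lambda_gW_k)$. Jointly with this,
$\widetilde G_T\Rightarrow\Lambda_g\widetilde W_k$. Skorokhod convergence to a
continuous function is uniform, so the map $(b,U)\mapsto P(b,U)$ in (\ref{P})
is continuous wherever $b>0$ and $U$ is continuous. By the continuous mapping
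theorem,
\begin{equation}
\bigl(\sqrt N\,d,\ N\Om{DK}\bigr)\Rightarrow
\bigl(Q^{-1}B_k(c),\ c\,\Lambda_gP(b,\widetilde W_k)\Lambda_g'\bigr).
\label{columns}
\end{equation}
Both theorems follow from (\ref{chs}), (\ref{rows}), (\ref{columns}),
$\widehat Q\pto Q$ and Slutsky's theorem. \qed

\bigskip
\noindent\textbf{\textit{Proof of Theorem 3}}: The first claim is immediate
from (\ref{rows}) and (\ref{columns}). The limits of the Wald statistics follow
by continuous mapping once $V_k(b,c)$ is shown to be positive definite almost
surely. Since $h(b)>0$, it suffices to show this for $P(b,\widetilde W_k)$.
Suppose $\xi'P(b,\widetilde W_k)\xi=0$ for some $\xi\in\mathbb R^k$. By
(\ref{Psquare}), the continuous function $\xi'\widetilde W_k$, extended by
zero, has period $b$ on $\mathbb R$. It therefore vanishes identically. The
vectors $\widetilde W_k(j/(k+1))$, $j=1,\dots,k$, have a joint density, so they
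span $\mathbb R^k$ almost surely. On that event $\xi=0$. \qed

\end{document}
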